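# The Memory Cost of Near-Optimal Stopping Rules for Best Arm Identification under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study best arm identification in Bernoulli bandits when every round yields one sample of each arm. The asymptotically optimal stopping rules of Gupta et al. store a success count for every arm. We ask how far this memory can be reduced. A rule may read the round number for free, but retains one of only $c\log\log(1/\delta)$ states between rounds. For every instance whose two highest means lie in $(0,1)$, we prove a lower bound on the relative increase in the number of rounds as $\delta\to0$. For large $c$, the bound is matched by a rule that is tuned to the instance but is δ-PAC on all instances. The match is up to a constant factor when all sub-optimal arms are tied (in particular, for two arms), and up to a power of $\log c$ otherwise. With $r$ arms tied for second place, the bound has order $c^{-1/r}$ exactly when a certain ratio of log-odds differences is rational. For almost every pair of top two means, it is $c^{-4/(4r+1)+o(1)}$.**

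## I. Introduction

In best arm identification (BAI) with fixed confidence, a learner samples $K$ arms and must name the one with the highest mean, erring with probability at most δ. Kaufmann et al. [1] developed change-of-measure lower bounds for this task, and Garivier and Kaufmann [2] determined its optimal sample complexity as $\delta\to0$.

Gupta et al. [3] studied **uniform sampling**, where each round samples every arm and an algorithm is just a stopping rule. For Bernoulli arms they showed that the optimal expected number of rounds is $(1+o(1))\log(1/\delta)/D^*(\mu_1,\mu_2)$, where $D^*$ is a divergence between the two highest means. Their computationally cheap rules PPR-JD and U-CNF attain this value. They also observed that ties for second place slow both rules, and asked for lower bounds that reflect the number of arms.

Although these rules test only the two empirically best arms, they store all $K$ success counts. The number of memory states they use is therefore polynomial in $\log(1/\delta)$. Under uniform sampling the schedule of pulls is fixed, so it is natural to treat the round number as known and to charge only for what is remembered about the rewards. This is the **time-varying finite-memory** model of Cover [4], which also describes detection in tandem networks [5]. The survey [6] covers mainly the time-invariant model.

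The closest result known to us is due to Wu et al. [7, Section 6]. For a Gaussian validation problem, they show that order $\log\log(1/\delta)$ states are necessary and sufficient for using $O(\log(1/\delta))$ samples. With a smaller number $m$ of states, the cost grows by a factor of order $\log\log(1/\delta)/m$. These bounds hold up to constant factors, so they do not say how closely the optimal constant can be approached.

### A. Our Contribution

We determine the rate of this approach for Bernoulli BAI under uniform sampling. Suppose that $0<\mu_2<\mu_1<1$ and that $r$ arms have mean $\mu_2$. With $c\log\log(1/\delta)$ states, $c\ge1$, the relative increase in the round complexity as $\delta\to0$ is at least a constant times

$$\Psi(c):=\min_{q\in\{1,2,\dots\}}\left\{\left(\frac qc\right)^{1/r}+\frac{\|q\omega\|^2}{q^2}\right\}\tag{1}$$

(Section III). Here $\|\cdot\|$ is the distance to the nearest integer, and ω is an explicit function of $\mu_1$ and $\mu_2$.

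For large $c$, a rule tuned to the instance attains this bound within a constant factor if $r=K-1$, and within a power of $\log c$ in general (Section IV). Thus limited memory makes the leading term depend on the number of tied arms, and on how well ω is approximated by fractions. For almost every $(\mu_1,\mu_2)$, coming within a factor $1+\varepsilon$ of the optimum takes $\varepsilon^{-r-1/4+o(1)}\log\log(1/\delta)$ states, where first $\delta\to0$ and then $\varepsilon\to0$. Section V applies the results to instances from [3].

## II. Problem Statement

An instance $\bar\mu$ consists of $K\ge2$ independent Bernoulli arms with a unique best arm. Round $t$ reveals the reward vector $X_t=(X_{t,1},\dots,X_{t,K})$.

An *$m$-state rule* starts in a fixed state in $\{1,\dots,m\}$. In round $t$ it either moves to a state or stops and returns an arm. This choice may depend arbitrarily on $t$, δ, the current state, $X_t$, and fresh randomness. The rule is *δ-PAC* if, on every $K$-armed instance, it stops almost surely and returns a wrong arm with probability at most δ.

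We measure performance on a fixed instance with

$$1>\mu_1>\mu_2=\dots=\mu_{r+1}>0,\qquad \mu_b<\mu_2\ \text{ for } b>r+1.\tag{2}$$

Let $N^*(\delta,m)$ be the infimum of the expected stopping round on $\bar\mu$ over all δ-PAC $m$-state rules.

### A. Notation

Logarithms are natural, and $d(\cdot,\cdot)$ is the Bernoulli relative entropy. Write $L=\log(1/\delta)$, $z=(\mu_1+\mu_2)/2$, and $D=D^*(\mu_1,\mu_2)=d(\mu_1,z)+d(\mu_2,z)$. The *overheads* at memory budget $c$ are

$$\varepsilon_-(c)=\liminf_{\delta\to0}\frac{N^*(\delta,\lfloor c\log L\rfloor)}{L/D}-1,\qquad \varepsilon_+(c)=\limsup_{\delta\to0}\frac{N^*(\delta,\lfloor c\log L\rfloor)}{L/D}-1.$$

Both are non-negative by [3, Corollary 2]. Define the positive numbers

$$\theta_1=\log\frac{\mu_1(1-z)}{(1-\mu_1)z},\qquad\theta_2=\log\frac{z(1-\mu_2)}{(1-z)\mu_2},\qquad\omega=\frac{\theta_1}{\theta_2}.$$

We write $\mathcal R=\{2,\dots,r+1\}$, and $|\cdot|$ for the Euclidean norm. The letters α and $C$ denote positive constants that depend only on the instance and may change between occurrences. Numbered constants are fixed.

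## III. A Lower Bound on the Round Complexity

*Theorem 1 (Lower Bound):* Let $\bar\mu$ satisfy (2). There is an $\alpha>0$, depending only on $\bar\mu$, such that for every $c\ge1$,

$$\varepsilon_-(c)\ge\alpha\,\Psi(c).$$

The proof is in Appendix A. It assigns to each state a vector in $\mathbb R^r$ that records the evidence against each runner-up arm. For a rule with overhead ε, these vectors must occupy at least order $\varepsilon^{-r}\log L$ cubes of constant size. Moreover, they must typically be packed with density at least of order $q$, where $q$ is the least denominator of a fraction within $C\sqrt\varepsilon$ of ω.

Both counts come from an optimal transport potential. Up to sign, it is the maximal correlation functional from the theory of risk measures [8]. We combine it with a volume estimate that is standard in vector quantisation [9].

*Corollary 2 (Rates):* Fix $r$. As $c\to\infty$, the bound in Theorem 1 behaves as follows.

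1. If ω is rational, then $\Psi(c)=\Theta(c^{-1/r})$.
2. If ω is irrational, then $c^{1/r}\Psi(c)\to\infty$.
3. For Lebesgue-almost every $(\mu_1,\mu_2)$, we have $\Psi(c)=c^{-4/(4r+1)+o(1)}$.

Appendix B contains the proof.

## IV. A δ-PAC Stopping Rule with Few States

Our rule takes $\bar\mu$ as a design parameter. It is correct on all instances and fast on $\bar\mu$, which is what tightness of Theorem 1 requires. Fix a small $\varepsilon>0$ and positive integers $p,q$ with $|\omega-p/q|^2\le\varepsilon$.

### A. A Single Trial

A trial lasts at most $n$ rounds, with $n$ specified in Appendix D. It either returns arm 1 or gives up. All its counters start at zero.

*1) Side counters:* Each arm $b\ge3$ has a counter $G_b\in\{0,\dots,H_b\}$. In round $t$, set $I_{t,b}=1$ if $G_b+X_{t,2}-X_{t,b}=-1$, and $I_{t,b}=0$ otherwise. Then update

$$G_b\leftarrow\min\{H_b,\ G_b+X_{t,2}-X_{t,b}+I_{t,b}\}.$$

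We take $H_b=\lceil1/\varepsilon\rceil$ for $b\in\mathcal R$. For the other arms, $H_b=O(\log(1/\varepsilon))$ is specified in Appendix D. Since $G_b$ stays non-negative,

$$\sum_{t\le n}X_{t,b}\le\sum_{t\le n}(X_{t,2}+I_{t,b}).\tag{3}$$

*2) Main counter:* Put $R=p+(K-1)q$ and

$$Y_t=pX_{t,1}-q\Big(X_{t,2}+\sum_{b\ge3}I_{t,b}\Big),\qquad g=p\mu_1-q\mu_2-2R\varepsilon,\qquad M=\Big\lceil\frac{12R\log L}{\varepsilon}\Big\rceil+1.$$

We track the shortfall of the scores $Y_t$ against the target $g$ with an integer version of Page's CUSUM statistic [10]:

$$A_t=\max\{0,\ A_{t-1}+\lceil tg\rceil-\lceil(t-1)g\rceil-Y_t\}.$$

> Give up if $A_t\ge M$ for some $t\le n$. Otherwise return arm 1 after round $n$.

### B. The Complete Rule

We run up to $\lceil L^2\rceil$ trials in consecutive slots of $n$ rounds. If all give up, we run the rule in the next lemma. It adapts Cover's use of rare runs [4] and is described in Appendix C.

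*Lemma 3 (Fallback):* There is a $(\delta/2)$-PAC eight-state rule whose expected stopping round on each fixed instance is $e^{O(L)}$ as $\delta\to0$.

*Theorem 4 (Upper Bound):* Let $\bar\mu$ satisfy (2). There is a $C$, depending only on $\bar\mu$, such that for all sufficiently large $c$,

$$\varepsilon_+(c)\le C\,\Psi(c)\,(\log c)^{(K-1-r)/r}.$$

In particular, if $r=K-1$, then both overheads are $\Theta(\Psi(c))$ as $c\to\infty$.

The proof is in Appendix D.

## V. Examples

Table I applies our theorems to instances from the experiments of [3]. Whenever $\mu_1+\mu_2=1$, we have $\omega=1$. For $(0.7,0.5)$, the value of ω is irrational by unique factorisation.

**TABLE I.** Proved behaviour of the overheads as $c\to\infty$.

| Instance | $r$ | ω | Overhead |
|---|---|---|---|
| (0.7, 0.3) and (0.99, 0.01) | 1 | 1 | $\Theta(1/c)$ |
| (0.7, 0.5) | 1 | $\log(14/9)/\log(3/2)$ | $c\,\varepsilon_-(c)\to\infty$ |
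| (0.7, 0.3, 0.24, 0.18, 0.12) | 1 | 1 | $\Omega(1/c)$ and $O((\log c)^3/c)$ |
| (0.7, 0.3, 0.3) | 2 | 1 | $\Theta(c^{-1/2})$ |
| (0.7, 0.3, 0.3, 0.3, 0.3) | 4 | 1 | $\Theta(c^{-1/4})$ |

With unlimited memory, all instances beginning with $(0.7,0.3)$ have the same asymptotic round complexity. With limited memory, strictly inferior arms change the overhead by at most logarithmic factors, whereas each tied arm changes its exponent.

## VI. Conclusion

We have found the rate at which finite-memory rules can approach the optimal round complexity of [3] on a given Bernoulli instance satisfying (2). The rate is exact up to constants when all sub-optimal arms are tied, and up to logarithmic factors otherwise.

We do not know whether those logarithmic factors are necessary. Also, Theorem 1 applies to all rules within the memory budget, while our matching rule is tuned. The additional memory needed to be near-optimal on an open set of instances simultaneously remains to be determined.

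## Appendix A: Proof of Theorem 1

Fix $c\ge1$, $\varepsilon>\varepsilon_-(c)$, and an integer $T\ge1$ to be chosen at the end. In this appendix, $O(\cdot)$ refers to $\delta\to0$ and may depend on these choices. The constants α and $C$ do not.

### A. Conditioning on Success

Take a sequence $\delta\to0$ and δ-PAC rules with $m=\lfloor c\log L\rfloor$ states whose stopping rounds $N$ satisfy $\limsup D\,\mathbb E[N]/L<1+\varepsilon$. Delay each rule by $T$ idle rounds. Let $n=\lceil(1+\varepsilon)L/D\rceil$, and let $\mathcal E$ be the event that arm 1 is returned by round $n$. By Markov's inequality, $F:=\log(1/\mathbb P(\mathcal E))=O(1)$.

Let $P$ be the law of one reward vector under $\bar\mu$. For $b\in\mathcal R$, obtain $Q_b$ by changing the means of arms 1 and $b$ to $z$. These laws have the same support. Raising the mean of arm $b$ slightly above $z$ makes it the unique best arm. By continuity, $\mathcal E$ therefore has probability at most δ under $Q_b$.

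Treat each answer as an absorbing state, and let $S_t$ be the state after round $t$. For $t\le n$, let $u_t(i)$ and $u_{t,b}(i)$ be the probabilities of $\mathcal E$ starting from state $i$ after round $t$, under $P$ and $Q_b$ respectively. They vanish together. For $t>n$, set both to 1.

**From now on, the process is run under $P$ and conditioned on $\mathcal E$.** Then $S_t$ takes at most $m+1$ values. The process remains Markov: the law of $(X_{t+1},S_{t+1})$ given the past is the original transition law multiplied by $u_{t+1}(S_{t+1})/u_t(S_t)$.

Define the vector $\psi_t=\psi_t(S_t)\in\mathbb R^{\mathcal R}$ by

$$\psi_{t,b}=\log\frac{u_{t,b}(S_t)}{u_t(S_t)}-tD.$$

For $0\le j<T$, both $\psi_j$ and $\psi_{n+j}$ are deterministic, and

$$\psi_{j,b}-\psi_{n+j,b}\le F-L+nD=\varepsilon L+O(1).\tag{4}$$

Define $W_{t+1,b}$ by

$$\psi_{t+1,b}-\psi_{t,b}=\theta_1(X_{t+1,1}-\mu_1)-\theta_2(X_{t+1,b}-\mu_2)+W_{t+1,b}.\tag{5}$$

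The first two terms on the right sum to $\log(P/Q_b)(X_{t+1})-D$. Thus $e^{W_{t+1,b}}$ is the likelihood ratio of the conditioned transition law under $Q_b$ to that under $P$. In particular, it has conditional mean 1 given the past.

Let $\ell_t=-\sum_b\mathbb E[W_{t+1,b}\mid S_t]$. Each arm contributes a non-negative amount, by Jensen's inequality. Let $\chi_t$ be the total variation distance between $P$ and the law of $X_{t+1}$ given $S_t$. Put

$$h_t=\ell_t+\chi_t,\qquad\bar h_t=\frac1T\sum_{s=t}^{t+T-1}h_s.$$

The conditioned path law has relative entropy $F$ with respect to the original one. The chain rule and Pinsker's inequality give

$$\sum_t\mathbb E\chi_t^2\le F/2.\tag{6}$$

Finally, if $\mathbb Ee^W=1$ and $\ell=-\mathbb EW$, then $(W_+)^2/2\le e^W-1-W$ gives

$$\mathbb E|W|=\ell+2\mathbb EW_+\le\ell+\sqrt{8\ell}.\tag{7}$$

This applies, conditionally on the past, to each $W_{t,b}$ and to its sums over consecutive rounds.

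### B. A Transport Potential

Given a bounded random vector $V$, let $\Phi(\psi)$ be the minimum of $\mathbb E\langle V,\psi\rangle$ over all couplings of the laws of $V$ and ψ. Our vectors ψ take finitely many values, and the minimum exists by compactness. Define the *dispersion* and the *width*

$$\rho(V)=\mathbb E|V-\mathbb EV|,\qquad w(\Delta)=\min_{|x|=1}\mathbb E|\langle x,\Delta-\mathbb E\Delta\rangle|.$$

The width is positive when Δ has non-singular covariance. On uniformly bounded vectors it is Lipschitz with respect to total variation. Also $w(\Delta+U)\ge w(\Delta)-2\mathbb E|U|$.

*Lemma 5 (Splitting):* Any bounded random vectors $V,\Delta$ in $\mathbb R^k$ admit a coupling with

$$\mathbb E\langle V,\Delta\rangle\le\langle\mathbb EV,\mathbb E\Delta\rangle-\frac{\rho(V)\,w(\Delta)}{4k}.$$

*Proof:* Choose $j$ with $\mathbb E|V_j-\mathbb EV_j|\ge\rho(V)/k$. Let $f(V)$ be the indicator of $\{V_j>\mathbb EV_j\}$ minus its mean. Then $v=\mathbb E[fV]$ has $|v|\ge v_j\ge\rho(V)/(2k)$.

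Let $g(\Delta)$ be the indicator of $\{\langle v,\Delta-\mathbb E\Delta\rangle>0\}$ minus its mean. Then $\langle v,\mathbb E[g\Delta]\rangle\ge|v|w(\Delta)/2$. Reweight the product law by $1-fg\ge0$. This preserves both marginals and lowers $\mathbb E\langle V,\Delta\rangle$ by $\langle v,\mathbb E[g\Delta]\rangle$. ■

### C. Counting Cubes

*Lemma 6:* There are constants $C_1,\alpha$ and a cubic grid in $\mathbb R^r$, depending only on the instance, with the following property. Suppose $C_1\varepsilon\le1/4$ and δ is small enough. Then for some $t$, at least $\alpha\varepsilon^{-r}\log L$ cubes contain the vector $\psi_t(i)$ of a state $i$ with $\mathbb E[\bar h_t\mid S_t=i]\le C_1\varepsilon$.

*Proof:* Let $V$ have density proportional to $|v|^{-r-1}$ on

$$\{v\in(0,\infty)^r:\ 1\le|v|\le L,\ \max_bv_b\le2\min_bv_b\}.$$

The normalising factor lies between two positive constants. Each coordinate of $\mathbb EV$ lies between $\alpha\log L$ and $C\log L$, and $\mathbb E|V|^2\le CL$.

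Fix $t$ and an optimal coupling of $V$ with $\psi_t$. For a cube $B$ with $\pi_B=\mathbb P(\psi_t\in B)>0$, let $v_B$ and $\rho_B$ be the mean and dispersion of $V$ given $\psi_t\in B$. Write $\mathbb E_B$ for expectations of the process given that event.

The coordinates of $V$ are positive and comparable, so each coordinate of $v_B$ is at least $\alpha|v_B|$, and $\rho_B\le C|v_B|$. By (5), there is a constant $\alpha_1>0$ such that for $s\ge t$,

$$-\langle v_B,\mathbb E_B[\psi_{s+1}-\psi_s]\rangle\ge\alpha_1|v_B|\,\mathbb E_Bh_s-C|v_B|\,\mathbb E_B\chi_s.\tag{8}$$

Let $w_B$ be the width of $\psi_{t+1}-\psi_t$ given $\psi_t\in B$. Under $P$, the vector $(\theta_1X_{t,1}-\theta_2X_{t,b})_{b\in\mathcal R}$ has non-singular covariance. By (7), $w_B$ therefore exceeds a positive constant whenever $\mathbb E_Bh_t$ is below a suitable positive constant. In the opposite case, $|v_B|\mathbb E_Bh_t\ge\alpha\rho_B$. Hence there is a constant $\zeta>0$, independent of the grid, with

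$$\alpha_1|v_B|\,\mathbb E_Bh_t+\frac{\rho_Bw_B}{4r}\ge3\zeta\rho_B.\tag{9}$$

Choose cubes of diameter ζ. Under any coupling of the conditional laws given $B$, the mean of $\langle V,\psi_t\rangle$ is then within $\zeta\rho_B$ of $\langle v_B,\mathbb E_B\psi_t\rangle$.

Within each cube, recouple $V$ with $\psi_{t+1}-\psi_t$ by Lemma 5, and draw $\psi_t$ from its conditional law given this increment and the cube. By (8) and (9),

$$\Phi(\psi_t)-\Phi(\psi_{t+1})\ge\sum_B\pi_B\big(\zeta\rho_B-C|v_B|\,\mathbb E_B\chi_t\big).\tag{10}$$

If we instead make $V$ independent of the process within each cube, (8) gives

$$\frac{\Phi(\psi_t)-\Phi(\psi_{t+T})}{T}\ge\sum_B\pi_B\Big(\alpha_1|v_B|\,\mathbb E_B\bar h_t-\zeta\rho_B-\frac{C|v_B|}{T}\sum_{s=t}^{t+T-1}\mathbb E_B\chi_s\Big).\tag{11}$$

Add twice (10) to (11), and sum over $0\le t<n$. The left side telescopes, and by (4) it is at most $C(\varepsilon L+O(1))\log L$. By Cauchy–Schwarz,

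$$\sum_B\pi_B|v_B|\,\mathbb E_B\chi_s\le(CL\,\mathbb E\chi_s^2)^{1/2}.$$

By (6), all terms containing χ therefore total $O(\sqrt{Ln})=O(L)$. Since $n\ge L/D$, for small δ some $t$ satisfies

$$\sum_B\pi_B|v_B|\Big(\frac{\rho_B}{|v_B|}+\mathbb E_B\bar h_t\Big)\le C\varepsilon\log L.$$

The weights $\pi_B|v_B|$ sum to at least $|\mathbb EV|\ge\alpha\log L$. Call $B$ *good* if the expression in parentheses is at most $C_1\varepsilon$. For a large enough constant $C_1$, the good cubes carry at least half of the weight.

For a good cube, consider the ball of radius $2C_1\varepsilon|v_B|\le|v_B|/2$ about $v_B$. By Markov's inequality, $V$ lies in it with probability at least $\pi_B/2$. The density of $V$ on this ball is at most $C|v_B|^{-r-1}$, so $\pi_B|v_B|\le C\varepsilon^r$. There are thus at least $\alpha\varepsilon^{-r}\log L$ good cubes. By averaging, each contains a state of the required kind. ■

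### D. Counting Nearby States

*Lemma 7:* There are constants $\xi\in(0,1]$, α and $C_2$, depending only on the instance, with the following property. Let $T=q^2$ for an integer $q\ge2$. Let $p'$ and $q'\ge1$ be integers such that $\gamma=\omega-p'/q'$ satisfies $0<q'|\gamma|\le1/q$. Suppose that $\mathbb E[\bar h_t\mid S_t=i]\le\xi^2\gamma^2$. Then there are at least $\alpha q^{r+1}T$ pairs $(s,j)$, with $0\le s<T$ and $j$ a possible value of $S_{t+s}$, such that

$$|\psi_{t+s}(j)-\psi_t(i)|\le C_2q.$$

*Proof:* Condition on $S_t=i$. Define $y_s\in\mathbb R^{r+1}$ by

$$y_{s,1}=\sum_{l=t+1}^{t+s}\Big(X_{l,1}-\mu_1+\frac{W_{l,2}}{\theta_2\gamma}\Big),\qquad\psi_{t+s,b}-\psi_{t,b}=\theta_1y_{s,1}-\theta_2y_{s,b}\quad(b\in\mathcal R).\tag{12}$$

We first show that the state nearly determines $y_s$. By (5),

$$\frac{\psi_{t+s,2}-\psi_{t,2}}{\theta_2}-\gamma y_{s,1}=\sum_{l=t+1}^{t+s}\Big(\frac{p'}{q'}(X_{l,1}-\mu_1)-(X_{l,2}-\mu_2)\Big).$$

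For fixed $s$, the right side lies in a fixed translate of $\mathbb Z/q'$. Given $s$ and $S_{t+s}$, the possible values of $y_{s,1}$ are therefore at least $1/(q'|\gamma|)\ge q$ apart. Each of them determines $y_s$.

We next show that $y_s$ takes many values. By (5) and (12), its increments have the form

$$\Delta_s:=y_{s+1}-y_s=(X_{t+s+1,a}-\mu_a)_{a\le r+1}+JW_{t+s+1},$$

where $J$ is a fixed matrix of norm at most $C/|\gamma|$. The hypothesis gives $\sum_{s<T}\mathbb Eh_{t+s}\le\gamma^2q^2\le1$. Hence

$$\sum_{s<T}\mathbb E\big|\mathbb E[\Delta_s\mid S_{t+s}]\big|\le\frac{C}{|\gamma|}\gamma^2q^2\le Cq,\qquad\mathbb E|y_s|\le C_3q\quad(s\le T).\tag{13}$$

For the second bound, the reward part of $y_s$ is a martingale with bounded increments plus a drift of expected size at most $C$. By (7), the summed $W$ terms have expected size at most $C|\gamma|q$ before $J$ is applied.

Now let $V$ be uniform on the unit ball of $\mathbb R^{r+1}$. Then $\Phi(y_0)-\Phi(y_T)\le C_3q$. For each $s<T$, take an optimal coupling of $V$ with $y_s$ and extend it to $(S_{t+s},y_s)$. Call the values of this pair *atoms*, distinguishing different $s$.

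Given an atom of probability π, the dispersion ρ of $V$ satisfies $\pi/2\le(2\rho)^{r+1}$, by Markov's inequality. Apply Lemma 5 to $V$ and $\Delta_s$ within each atom, sum over $s$, and use (13). This gives

$$\sum_{\text{atoms}}\pi^{1+1/(r+1)}\,w(\Delta_s\mid\text{atom})\le Cq.\tag{14}$$

Let $\mathcal G$ consist of the atoms with $h_{t+s}\le4\xi^2\gamma^2$ and $|y_s|\le4C_3q$. By Markov's inequality, their probabilities sum to at least $T/2$. On such an atom $\chi_{t+s}\le4\xi^2$, and (7) bounds the conditional mean of $|JW_{t+s+1}|$ by $C\xi$.

The first $r+1$ rewards have non-singular covariance under $P$. For a small enough constant ξ, the widths in (14) are therefore at least α on $\mathcal G$. By convexity,

$$(T/2)^{1+1/(r+1)}\,|\mathcal G|^{-1/(r+1)}\le Cq,$$

so $|\mathcal G|\ge\alpha q^{r+1}T$. By the first step, each pair $(s,j)$ accounts for at most $8C_3+1$ atoms of $\mathcal G$. By (12), these atoms satisfy $|\psi_{t+s}-\psi_t|\le C_2q$ for a constant $C_2$. ■

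### E. Completing the Proof

We have $\Psi(c)\le5/4$, so the theorem is immediate if $\varepsilon_-(c)\ge1/(4C_1)$. Otherwise take $\varepsilon_-(c)<\varepsilon\le1/(4C_1)$. Let $q$ be the least positive integer with

$$\|q\omega\|^2/q^2\le C_1\varepsilon/\xi^2,\tag{15}$$

and set $T=q^2$. We claim that for small δ,

$$m+1\ge\alpha q\varepsilon^{-r}\log L.\tag{16}$$

For $q=1$, this follows from Lemma 6. For $q\ge2$, Dirichlet's approximation theorem gives integers $p'$ and $1\le q'<q$ with $|q'\omega-p'|\le1/q$. By the minimality of $q$, the number $\gamma=\omega-p'/q'$ satisfies $\xi^2\gamma^2>C_1\varepsilon$. Hence Lemma 7 applies to every state supplied by Lemma 6.

A ball of radius $2C_2q$ meets at most $Cq^r$ cubes. We can therefore greedily select at least $\alpha q^{-r}\varepsilon^{-r}\log L$ of those states whose vectors are pairwise more than $2C_2q$ apart. The sets of pairs $(s,j)$ that Lemma 7 provides for them are disjoint. There are at most $(m+1)T$ pairs in all, which proves (16).

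Letting $\delta\to0$ in (16) gives $(q/c)^{1/r}\le C\varepsilon$. Together with (15), this yields $\Psi(c)\le C\varepsilon$. Now let $\varepsilon\downarrow\varepsilon_-(c)$. ■

## Appendix B: Proof of Corollary 2

If ω has denominator $q_0$, then $c^{-1/r}\le\Psi(c)\le(q_0/c)^{1/r}$.

If ω is irrational, fix $Q$. The terms of (1) with $q\le Q$ are bounded below by a positive number independent of $c$, and the others are at least $(Q/c)^{1/r}$. As $Q$ is arbitrary, the second claim follows.

By the Borel–Cantelli lemma, almost every real ω has the following property: for each $\tau>1$ there is an $\alpha_\tau>0$ with $\|q\omega\|\ge\alpha_\tau q^{-\tau}$ for all $q\ge1$. The map $(\mu_1,\mu_2)\mapsto\omega$ is real-analytic and, by Table I, non-constant. Its gradient thus vanishes only on a null set, so preimages of null sets are null. The property therefore holds for almost every $(\mu_1,\mu_2)$. Below, constants may depend on τ.

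The minimiser $q$ in (1) satisfies $q\ge\alpha\Psi^{-1/(2\tau+2)}$ and $c\ge q\Psi^{-r}$. Hence

$$\Psi(c)\ge\alpha\,c^{-1/(r+1/(2\tau+2))}.$$

Conversely, let $Q=\lceil c^{1/(4r+1)}\rceil$. Dirichlet's theorem gives $q\le Q$ with $\|q\omega\|\le1/Q$, and necessarily $q\ge(\alpha_\tau Q)^{1/\tau}$. Thus

$$\Psi(c)\le(Q/c)^{1/r}+CQ^{-2-2/\tau}.$$

Letting $\tau\downarrow1$ in the two exponents proves the third claim. ■

## Appendix C: Proof of Lemma 3

The rule runs stages $k=2,3,\dots$. Stage $k$ performs one test for each arm $a$ and each $j\in\{1,\dots,k-1\}$. Put

$$\delta_k=\frac{\delta}{2Kk^3},\qquad\pi_{k,j}=\max_{x\in[0,1]}x^j(1-x)^{k-j}\ge2^{-k}.$$

For each $b\ne a$ in turn, the test observes $\lfloor\delta_k/\pi_{k,j}\rfloor$ blocks of $k$ rounds. A block is a *hit* if arm $a$ shows 1 in each of its first $j$ rounds and arm $b$ shows 0 in each of the others. The test returns $a$ if every $b$ has a hit.

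Three bits of memory suffice. They record whether the current block can still be a hit, whether the current $b$ has had one, and whether all earlier $b$ had one.

If $b$ is better than $a$, a hit has probability at most $\pi_{k,j}$. The total mistake probability is thus at most $\sum_{k\ge2}Kk\delta_k\le\delta/2$.

Now fix an instance with top two means $\nu_1>\nu_2$, and let $a$ be its best arm. For large $k$, choose $j/k$ in the middle third of $(\nu_2,\nu_1)$. The maximum defining $\pi_{k,j}$ is attained at $j/k$, so a hit has probability at least

$$\nu_1^j(1-\nu_2)^{k-j}\ge e^{\alpha k}\pi_{k,j}.$$

In particular, $\pi_{k,j}\le e^{-\alpha k}$. There is a $k_0=O(L+1)$ such that $\delta_ke^{\alpha k}\ge2\log(4K)$ for all $k\ge k_0$. For such $k$, each $b$ receives at least $\delta_k/(2\pi_{k,j})$ blocks, and lacks a hit with probability at most $1/(4K)$.

Each such stage therefore stops with probability at least $3/4$. Stage $k$ lasts at most $K2^k$ rounds, so the expected duration is $O(2^{k_0})$. ■

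## Appendix D: Proof of Theorem 4

*1) Mistake probability:* For $\vartheta>0$, define

$$\Gamma(\vartheta)=\max_{x\in[0,1]}\log\big[(1-x+xe^{\vartheta})(1-x+xe^{-\theta_2})\big].$$

The product is a strictly concave quadratic in $x$. At $\vartheta=\theta_1$, its logarithmic derivative at $x=z$ is $(\mu_1+\mu_2-2z)/(z(1-z))=0$. The maximiser is therefore $z$, a fact that also underlies the e-variable of Turner et al. [11].

The vertex of the quadratic depends smoothly on ϑ, so Γ is smooth near $\theta_1$. Substitution gives $\Gamma'(\theta_1)=\mu_1$ and $\theta_1\mu_1-\theta_2\mu_2-\Gamma(\theta_1)=D$.

Put $\eta=\theta_2/q$. Then $|\eta p-\theta_1|\le\theta_2\sqrt\varepsilon$ and $\eta R\le C$. For small ε, Taylor's theorem gives

$$\kappa:=\eta g-\Gamma(\eta p)\ge D-C\varepsilon>0.$$

We set the length of a trial to

$$n=\left\lceil\frac{L+\log(2\lceil L^2\rceil)+\eta M}{\kappa}\right\rceil\le(1+C\varepsilon+o(1))\frac LD.$$

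If the trial returns arm 1, then $\sum_tY_t>ng-M$. By (3), every $b\ge2$ then satisfies

$$\sum_{t\le n}(pX_{t,1}-qX_{t,b})>ng-M.$$

On any instance whose best arm is $b\ne1$, we have $\mathbb Ee^{\eta(pX_{t,1}-qX_{t,b})}\le e^{\Gamma(\eta p)}$. By Markov's inequality, the trial errs with probability at most $e^{\eta M-n\kappa}\le\delta/(2\lceil L^2\rceil)$. Together with Lemma 3, this shows that the complete rule is δ-PAC.

*2) Side counters on $\bar\mu$:* Let $H=\lceil1/\varepsilon\rceil$. For each $b\ge3$ we find a function $f$, with $1\le f\le2$ on $\{0,\dots,H_b\}$, such that each update $G\to G'$ of the counter satisfies

$$\mathbb E\big[(1+1/H)^{I_{t,b}}f(G')\mid G\big]\le f(G)+H^{-2}.\tag{17}$$

Write $U=X_{t,2}-X_{t,b}$.

- If $b\in\mathcal R$, take $f(x)=1+(1-x/H)^2$. Then $(1+1/H)f(0)\le f(-1)$ and $f(H)\le f(H+1)$. The left side of (17) is thus at most $\mathbb E[f(G+U)\mid G]\le f(G)+H^{-2}$.
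- If $\mu_b<\mu_2$, choose $\lambda>1$ with $\mathbb E\lambda^{-U}\le1$. Put $\beta=2/(\lambda-1)$, $H_b=\lceil\log_\lambda(\beta H)\rceil$, and $f(x)=1+\beta\lambda^{-x}/H$. For small ε we have $H\ge\beta$, and so $(1+1/H)f(0)\le f(-1)$. Truncation at $H_b$ adds at most $H^{-2}$ to $f$, and $\mathbb E[f(G+U)\mid G]\le f(G)$. This gives (17).

Iterating (17) over any $l$ consecutive rounds gives $\mathbb E(1+1/H)^{\sum_tI_{t,b}}\le2e^{l/H^2}$. Let $x_0=12\log L/\varepsilon$. Since $1+1/H\ge e^{1/(2H)}$ and $1/\varepsilon\le H\le2/\varepsilon$,

$$\mathbb P\Big(\sum_tI_{t,b}>2\varepsilon l+x_0\Big)\le2e^{-x_0/(2H)}\le2L^{-3}.$$

*3) Duration on $\bar\mu$:* By Hoeffding's inequality, the same bound $2L^{-3}$ holds for $\sum_t(\mu_1-X_{t,1})$ and for $\sum_t(X_{t,2}-\mu_2)$. A trial contains $O(L^2)$ intervals. With probability $1-O(1/L)$, all $K$ sums are therefore at most $2\varepsilon l+x_0$ on every interval, where $l$ is its length.

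In that case $\sum_t(g-Y_t)\le Rx_0\le M-1$ on every interval. Rounding the target adds less than 1, so $A_t<M$ throughout. A trial thus gives up with probability $\phi=O(1/L)$, and the complete rule has expected duration at most

$$\frac{n}{1-\phi}+\phi^{L^2}e^{O(L)}\le(1+C\varepsilon+o(1))\frac LD.$$

*4) Memory:* A trial uses $M\prod_{b\ge3}(H_b+1)$ states, and one more to wait after giving up. Later trials and the fallback reuse these states. For small δ, their number is at most

$$C_4\,q\,\varepsilon^{-r}\big(\log(1/\varepsilon)\big)^{K-1-r}\log L,$$

where $C_4\ge1$ depends only on the instance.

Given a large $c$, let $q$ attain the minimum in (1), let $p$ be an integer nearest to $q\omega$, and put

$$\varepsilon=(2C_4)^{1/r}\,\Psi(c)\,(\log c)^{(K-1-r)/r}.$$

Evaluating (1) at $\lceil\sqrt c\rceil$ shows that $\varepsilon\to0$ as $c\to\infty$, so all the smallness conditions above hold. Moreover, $|\omega-p/q|^2\le\varepsilon$, $\log(1/\varepsilon)\le\log c$, and $\Psi(c)^r\ge q/c$. The rule therefore has at most $(c/2)\log L$ states, and $\varepsilon_+(c)\le C\varepsilon$. ■
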